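\documentclass[11pt,letterpaper]{article}

\usepackage[round,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Efficient Procrustes Matching at Vanishing Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

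\begin{document}

\maketitle

\begin{abstract}
Procrustes matching aligns two clouds of $n$ correlated Gaussian points in $\R^d$ that differ by an unknown permutation and rotation. When $d \gg \log n$ the matching is identifiable at vanishing correlation $\rho$, but existing polynomial-time algorithms need $\rho$ bounded away from zero. We give a spectral algorithm that reaches the sharp statistical thresholds in polynomial time for $\log n \ll d \le (\log n)^{3/2}/(\log\log n)^4$. In any polylogarithmic dimension its running time is $O(n^3)+\exp(\rho^{-4}(\log\log n)^{O(1)})$, and a lower bound for polynomials of degree up to $\rho^{-4}/6$ matches both exponents, $4$ and $3/2$.
\end{abstract}

\section{Introduction}

Two representations of the same objects rarely come with a shared coordinate system or a shared indexing. Either one can be recovered from the other: a known indexing gives the rotation through a singular value decomposition, and a known rotation gives the indexing through linear assignment. Procrustes matching asks for both at once~\citep{grave2019}.

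The standard model for this task has $n$ pairs of standard Gaussian vectors in $\R^d$, with correlation $\rho$ in each coordinate~\citep{wang2022}. A basic question is whether the hidden rotation opens a gap between what is statistically possible and what is possible in polynomial time. There is no gap for bounded $d$, and \citet{gong2024} ask whether this persists as $d$ grows.

For $d \gg \log n$, the known results are far apart. With the rotation given, exact recovery has its threshold at $\rho^2 = 4\log n/d$, which tends to zero~\citep{dai2019}. With the rotation hidden, exhaustive search comes within a constant factor of this value for $d \le \sqrt{n \log n}$~\citep{niu2026}. The best polynomial-time guarantees, however, require a fixed positive correlation~\citep{niu2026,huang2026}. One might therefore expect a gap as soon as $d \gg \log n$.

We find that the boundary lies at $d = (\log n)^{3/2}$ instead. The two sides are shown in Figure~\ref{fig:phases}:
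\begin{itemize}
\item \textbf{Below} this dimension (Section~\ref{sec:upper}), a polynomial-time algorithm attains the known-rotation thresholds for exact and almost exact recovery, including their constants (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}).
\item \textbf{Above} it (Section~\ref{sec:lower}), and for polylogarithmic $d$, the same algorithm still attains these thresholds, and it takes polynomial time down to $\rho = (\log n)^{-1/4+o(1)}$. For $\rho \le (\log n)^{-1/4-\eta}$, polynomials of degree $(\log n)^{1+\eta}$ cannot even detect the correlation (Theorem~\ref{thm:lower}).
\end{itemize}
The first statement is unconditional. The second is a theorem about low-degree polynomials. It is the customary evidence of average-case hardness, and is not a lower bound against all algorithms.

\paragraph{A Motivating Example:}
Suppose a vocabulary of $n$ concepts is embedded separately in two languages, and we want a dictionary without any parallel text. Each coordinate of a word may say very little about its translation. A dictionary is still identifiable, since $d$ weak clues add up, but they can only be added once the axes of the two embeddings agree.

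Both clouds are isotropic, so the axes must be inferred from the random fluctuations of their empirical moments. These do not depend on the order of the words. Unfortunately, moments of order $j$ have correlation only $\rho^j$ across the languages. The difficulty is to pool a very large number of faint agreements without searching over rotations.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=5,yscale=3]
\fill[green!15] (1,0) -- (1.5,0.5) -- (2.5,0.5) -- (2.5,0) -- cycle;
\fill[orange!20] (1.5,0.5) -- (2.3,1.3) -- (2.5,1.3) -- (2.5,0.5) -- cycle;
\fill[gray!20] (1,0) -- (2.3,1.3) -- (1,1.3) -- cycle;
\draw[thick] (1,0) -- (2.3,1.3);
\draw[thick] (1.5,0.5) -- (2.5,0.5);
\draw[dotted] (1,0.5) -- (1.5,0.5) -- (1.5,0);
\draw[->] (1,0) -- (2.58,0) node[right] {$a$};
\draw[->] (1,0) -- (1,1.4) node[above] {$b$};
\node[below] at (1,0) {$1$};
\node[below] at (1.5,0) {$3/2$};
\node[left] at (1,0) {$0$};
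\node[left] at (1,0.5) {$1/2$};
\node at (2,0.25) {polynomial time};
\node at (2.15,0.7) {low-degree hard};
\node at (1.4,1) {impossible};
\end{tikzpicture}
\caption{Procrustes matching with $d = (\log n)^a$ and $\rho^2 = (\log n)^{-b}$. Earlier polynomial-time guarantees lie on the axis $b=0$.}
\label{fig:phases}
\end{figure}

\paragraph{Summary of Contributions:}
We give, to our knowledge, the first polynomial-time algorithm for Procrustes matching at vanishing correlation, and the first to reach the statistical threshold in any dimension $d \gg \log n$. It lifts a pair of moment tensors to a matrix of size $d^{\tilde O(\rho^{-4})}$. The main technical step is to control this matrix even though its entries are products of entries of just two tensors, and so are highly dependent. A short count of invariants gives the matching low-degree bound.

\section{Setup}

\subsection{Preliminaries}

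We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Logarithms are natural. The parameters $d$ and $\rho$ may depend on $n$, and ``with high probability'' means with probability tending to one as $n \to \infty$. The letter $C$ denotes absolute constants.

We identify $\R^d \otimes \R^d$ with $d \times d$ matrices through $u \otimes v \mapsto uv^T$. The vector $\Omega = \sum_a e_a \otimes e_a$ then corresponds to the identity matrix, and $\omega = \Omega/\sqrt d$ is a unit vector.

For an integer $k$, the Hermite tensor $h(x) \in (\R^d)^{\otimes 2k}$ is the $2k$-th derivative of $u \mapsto \exp(\langle u,x\rangle - |u|^2/2)$ at $u=0$. It is symmetric, its entries are products of univariate Hermite polynomials, and $h(Ux) = U^{\otimes 2k}h(x)$ for $U \in O(d)$. If $x,y$ are jointly Gaussian, each standard, with $\E yx^T = \rho I$, then the product of their generating functions has mean $e^{\rho\langle u,v\rangle}$. Differentiating gives $\E h(x) = 0$ and
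\begin{equation}\label{eq:hermite}
\E\, h(y)_a\, h(x)_c = \rho^{2k}\sum_{\sigma \in S_{2k}} \prod_{r=1}^{2k} \mathbf 1\{a_{\sigma(r)} = c_r\}, \qquad a,c \in [d]^{2k}.
\end{equation}
In particular, the covariance of $h(x)$ is at most $(2k)!\,I$.

Running times count arithmetic operations on reals. As usual, we treat a symmetric eigendecomposition as a polynomial-time operation.

\subsection{Observation Model}

Let $x_1,\dots,x_n,z_1,\dots,z_n$ be independent $N(0,I_d)$ vectors. For an unknown permutation $\pi_* \in S_n$, an unknown matrix $Q_* \in O(d)$ and a known $\rho \in (0,1]$, set
\begin{equation}\label{eq:model}
y_{\pi_*(i)} = \rho\, Q_* x_i + \sqrt{1-\rho^2}\, z_i .
\end{equation}
We observe $X = (x_i)$ and $Y = (y_j)$. This is equivalent to matching two complete graphs whose edge weights are the inner products within each cloud~\citep{wang2022}.

\subsection{Recovery Objective}

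An estimator $\hat\pi$ achieves \emph{exact recovery} if $\hat\pi = \pi_*$ with high probability. It achieves \emph{almost exact recovery} if it errs on $o(n)$ indices with high probability.

Suppose $d/\log n \to \infty$ and $\pi_*$ is uniform, and fix $\epsilon > 0$. Even when $Q_*$ is revealed, exact recovery is impossible if $\rho^2 d \le (4-\epsilon)\log n$~\citep{dai2019}, and almost exact recovery is impossible if $\rho^2 d \le (2-\epsilon)\log n$~\citep{dai2020,wang2022}. Our goal is to succeed efficiently just above these two thresholds, without knowing $Q_*$.

\section{Related Work}

Matching with a known rotation is studied by \citet{dai2019,dai2020} and \citet{kunisky2022}. With a hidden rotation and $d = o(\log n)$, \citet{wang2022} determine the statistical thresholds. \citet{gong2024} show that the algorithm of \citet{umeyama1988} reaches them up to a factor $d^3$ in the noise. \citet{even2024} treat higher dimensions with $\rho \to 1$.

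Nearest to this paper are two recent algorithms for $d$ at least a large power of $\log n$. \citet{niu2026} count trees and obtain exact recovery when $\rho^4$ exceeds Otter's constant. \citet{huang2026} handle every fixed $\rho>0$, even from thresholded inner products. For correlated Wigner matrices, every fixed correlation was reached earlier by \citet{ding2022}. None of these guarantees allows $\rho \to 0$ in polynomial time.

Our lifting adapts the spectral hierarchies for tensor PCA of \citet{wein2019} and \citet{hastings2020}. Reading the signal off a one-site marginal also comes from these works. Their noise tensors have independent entries. For our product noise we iterate a matrix Khintchine-type inequality, a technique due to \citet{haagerup1993} and developed by \citet{bandeira2025}.

Low-degree calculations for this model appear in \citet{li2025} and \citet{niu2026}, and \citet{kunisky2024} use graph-indexed invariants for such bounds. Our lower bound is an elementary calculation of the same kind. The new point is that an algorithm meets it.

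\section{Spectral Matching}\label{sec:upper}

\subsection{Moment Alignment}

We use the parameters
\[
k = \lceil \log(\rho^{-1}\log n)\rceil, \qquad L = \lceil 2(10k)^6\rho^{-4}\rceil, \qquad N = d^{2kL}, \qquad \beta = 8\log N .
\]
Throughout this section $n$ is large and
\begin{equation}\label{eq:assume}
d/\log n \to \infty, \qquad \rho^2 d \ge \log n, \qquad k\log d = o(\log n).
\end{equation}
The second condition gives $\rho^{-1}\log n \le d$, so $k \le \log d+1$. The third is therefore automatic when $\log d = o(\sqrt{\log n})$. We will also use the consequences
\begin{equation}\label{eq:conseq}
k \to \infty, \qquad k^2 = o(\rho^2 d), \qquad d \ge 2(10k)^6, \qquad \log N = e^{O(k)} = n^{o(1)} .
\end{equation}

The rotation will be estimated from the two tensors
\[
T_X = \frac{1}{\sqrt n}\sum_i h(x_i), \qquad T_Y = \frac{1}{\sqrt n}\sum_j h(y_j),
\]
which do not depend on $\pi_*$. We read a tensor of order $2k$ as an operator on $(\R^d)^{\otimes k}$. Its first $k$ positions form the row index and its last $k$ form the column index.

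\begin{definition}[Lifted matrix]
Take $k$ \emph{blocks} of $L$ \emph{sites} each. Site $(b,s) \in [k]\times[L]$ carries a copy of $\R^d\otimes\R^d$, whose two factors are called its $Y$-\emph{leg} and its $X$-\emph{leg}. The tensor product of all sites has dimension $N$. For $\mathbf s \in [L]^k$, let $T^{X,\mathbf s}$ apply the tensor $T$ to the $X$-legs of the sites $(1,s_1),\dots,(k,s_k)$, and the identity to all other legs. Define $T^{Y,\mathbf s}$ likewise, and put
\[
\cM(T',T) = \frac{1}{(\rho^2 dL)^k}\sum_{\mathbf s \in [L]^k} (T')^{Y,\mathbf s}\, T^{X,\mathbf s}.
\]
The \emph{lifted matrix} is the symmetric matrix $M = \cM(T_Y,T_X)$.
\end{definition}

\begin{definition}[Site marginal]
For a symmetric $N\times N$ matrix $H$, let $\gamma(H) = e^{\beta H}/\tr e^{\beta H}$. The \emph{site marginal} $\Gamma(H)$ is the partial trace of $\gamma(H)$ over all sites except $(1,1)$. It is a positive semidefinite $d^2\times d^2$ matrix of trace one.
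\end{definition}

Replacing each $y_j$ by $Uy_j$, for $U\in O(d)$, conjugates $\Gamma(M)$ by $U\otimes I$. Its eigenvectors, read as matrices, are multiplied on the left by $U$. For the analysis we may therefore take $Q_* = I$ and $\pi_* = \mathrm{id}$, and we do so from now on.

\subsection{Alignment without sampling error}

We first replace $M$ by its mean $M_0 = \E M$. The following observation is used several times.

\begin{lemma}\label{lem:block}
An $L\times L$ block matrix with diagonal blocks $dI$ and off-diagonal blocks of norm at most one has norm at most $d+L$. In particular, given distinct legs $0,1,\dots,L$, if $F_s$ applies $\Omega\Omega^T$ to legs $0$ and $s$, then $\|\sum_{s=1}^L F_s\| \le d+L$.
\end{lemma}
\begin{proof}
The norm of a block matrix is at most the norm of the matrix of its block norms, which gives the first claim. For the second, write $F_s = c_s^Tc_s$, where $c_s$ contracts legs $0$ and $s$ against $\Omega$. Then $\sum_s F_s$ has the same norm as the block matrix $[c_sc_{s'}^T]$. Here $c_sc_s^T = dI$, and for $s \ne s'$ the map $c_sc_{s'}^T$ only relabels legs.
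\end{proof}

\begin{proposition}\label{prop:mean}
Let $P_{b,s}$ project site $(b,s)$ onto $\omega$, and let $P_b = \frac1L\sum_s P_{b,s}$. Then
\[
\|M_0 - P_1P_2\cdots P_k\| \le 1/16 .
\]
\end{proposition}
\begin{proof}
Pairs $i\neq j$ contribute nothing to the mean. So by \eqref{eq:hermite},
\[
M_0 = \sum_{\sigma\in S_{2k}} D_\sigma, \qquad D_\sigma = (dL)^{-k}\sum_{\mathbf s} D_{\sigma,\mathbf s}.
\]
Here $D_{\sigma,\mathbf s}$ acts on the sites selected by $\mathbf s$. Its entry is one if, for every $r$, the $X$-index in position $r$ equals the $Y$-index in position $\sigma(r)$, and is zero otherwise. For the identity, $D_{\mathrm{id},\mathbf s} = \prod_b dP_{b,s_b}$, and so $D_{\mathrm{id}} = P_1\cdots P_k$.

Put $\lambda = 1/L+1/d \le (10k)^{-6}$. We claim that $\|D_\sigma\| \le \lambda^{t/6}$ when $\sigma$ moves $t$ positions. At most $(2k)^t$ permutations do so, and the claim then gives $\sum_{\sigma\ne\mathrm{id}}\|D_\sigma\| \le \sum_{t\ge2}5^{-t} < 1/16$.

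Each equality defining $D_{\sigma,\mathbf s}$ ties two column indices, two row indices, or one of each. Hence $D_{\sigma,\mathbf s} = R_{\mathbf s}^TO_{\mathbf s}C_{\mathbf s}$. The map $C_{\mathbf s}$ contracts the pairs of legs of the first kind against $\Omega$, the map $R_{\mathbf s}$ does the same for the second kind, and the isometry $O_{\mathbf s}$ relabels the remaining legs. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big\|\sum_{\mathbf s}D_{\sigma,\mathbf s}\Big\| \le \Big\|\sum_{\mathbf s}R_{\mathbf s}^TR_{\mathbf s}\Big\|^{1/2}\,\Big\|\sum_{\mathbf s}C_{\mathbf s}^TC_{\mathbf s}\Big\|^{1/2}.
\end{equation}

Let $J = \{b \in [k] : \sigma(k+b)>k\}$, and define the injection $\phi(b) = \sigma(k+b)-k$ on $J$. Then $C_{\mathbf s}^TC_{\mathbf s}$ is a product, over $b\in J$, of copies of $\Omega\Omega^T$ on disjoint pairs of legs. The $b$-th copy joins the $X$-leg of site $(b,s_b)$ to the $Y$-leg of site $(\phi(b),s_{\phi(b)})$.

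The graph with edges $\{b,\phi(b)\}$, for $\phi(b)\ne b$, has maximum degree two and is $3$-colorable. So $\{b\in J:\phi(b)\ne b\}$ has a subset $J'$ of at least a third of its size with $\phi(J')\cap J'=\emptyset$. Bound each factor with $b\in J\setminus J'$ by $dI$ in the semidefinite order, and fix $s_b$ for all $b\notin J'$. The sum over $(s_b)_{b\in J'}$ is now a product of $|J'|$ sums on disjoint legs, each of the form in Lemma~\ref{lem:block}. Therefore
\[
\Big\|\sum_{\mathbf s}C_{\mathbf s}^TC_{\mathbf s}\Big\| \le d^{|J|-|J'|}L^{k-|J'|}(d+L)^{|J'|} = (dL)^k\, d^{-(k-|J|)}\lambda^{|J'|} \le (dL)^k\lambda^{t_c/3},
\]
where $t_c = k-|J|+|\{b\in J:\phi(b)\ne b\}|$ counts the column positions moved by $\sigma$. The same argument bounds the other sum in \eqref{eq:cs} by $(dL)^k\lambda^{(t-t_c)/3}$. This proves the claim.
\end{proof}

Although Proposition~\ref{prop:mean} leaves a constant error, symmetry removes it from the estimate entirely.

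\begin{proposition}\label{prop:exact}
The vector $\omega$ is an eigenvector of $\Gamma(M_0)$ with eigenvalue at least $3/4$. All other eigenvalues are at most $1/4$.
\end{proposition}
\begin{proof}
Write $\gamma_0 = \gamma(M_0)$ and $\Gamma_0=\Gamma(M_0)$. Rotating both clouds by the same $U\in O(d)$ preserves their joint law, so $\Gamma_0$ commutes with $U\otimes U$. Thus $\Gamma_0\omega$, read as a matrix, commutes with every $U \in O(d)$. It is therefore a multiple of $\omega$.

The entropy of the spectrum of $\gamma_0$ equals $\log\tr e^{\beta M_0}-\beta\tr(\gamma_0M_0)$ and is at most $\log N$. Hence $\tr(\gamma_0M_0)\ge\lambda_{\max}(M_0)-1/8$. The $P_b$ are commuting positive contractions that fix $\omega^{\otimes kL}$. Applying Proposition~\ref{prop:mean} twice,
\[
\tr(\gamma_0P_1)\ge\tr(\gamma_0P_1\cdots P_k)\ge \Big(1-\frac1{16}\Big)-\frac18-\frac1{16}=\frac34 .
\]
Since $M_0$ is invariant under permutations of the sites in block $1$, the left side equals $\tr(\gamma_0P_{1,1}) = \omega^T\Gamma_0\omega$. The last claim follows from $\tr\Gamma_0=1$.
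\end{proof}

\subsection{Alignment with sampling error}

The site marginal is stable under perturbation, whether or not the lifted matrix has a spectral gap.

\begin{lemma}\label{lem:lip}
For symmetric $H$ and $H'$, $\|\Gamma(H)-\Gamma(H')\| \le \beta\|H-H'\|$.
\end{lemma}
\begin{proof}
Let $\gamma=\gamma(H)$ and $\gamma'=\gamma(H')$. The quantum Pinsker inequality~\citep{watrous2018} states that $\frac12\|\gamma-\gamma'\|_1^2\le\tr\gamma(\log\gamma-\log\gamma')$. Add to it the same inequality with $\gamma$ and $\gamma'$ exchanged. The normalizing constants cancel because $\tr(\gamma-\gamma')=0$, and we get
\[
\|\gamma-\gamma'\|_1^2\le\beta\tr\big((\gamma-\gamma')(H-H')\big)\le\beta\|\gamma-\gamma'\|_1\|H-H'\| .
\]
A partial trace does not increase the trace norm, which dominates the operator norm.
\end{proof}

It remains to bound $M-M_0$. The next result is proved in Appendix~\ref{app}.

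\begin{theorem}\label{thm:noise}
Under \eqref{eq:assume},
\[
\E\|M-M_0\| \le C(\log N)^2\left(\frac{4k^2}{\rho^2\sqrt L}+\frac{4k^2}{\rho^2d}\right)^{k}+n^{-1/2+o(1)} .
\]
\end{theorem}

This bound explains the exponent $4$. Each block costs a factor $\rho^2$ in signal, and averaging over its $L$ sites gains a factor $\sqrt L$ against the noise. Once $L$ is somewhat larger than $\rho^{-4}$, every block improves the ratio. Taking $k$ blocks then absorbs the factors of $\log N$.

\begin{proposition}\label{prop:rotation}
Let $\hat W$ be a top eigenvector of $\Gamma(M)$, read as a matrix, with $\|\hat W\|_F=\sqrt d$ and $\tr\hat W\ge0$. For every fixed $A>0$, with high probability, $\|\hat W-I\|_F\le e^{-Ak}\sqrt d$ and the top two eigenvalues of $\Gamma(M)$ differ by at least $1/3$.
\end{proposition}
\begin{proof}
We have $\rho^2\sqrt L\ge k^3$. By \eqref{eq:conseq}, the base of the $k$-th power in Theorem~\ref{thm:noise} tends to zero, while $\beta(\log N)^2=e^{O(k)}$ and $k=o(\log n)$. Lemma~\ref{lem:lip} thus gives $\E\|\Gamma(M)-\Gamma(M_0)\|\le e^{-(A+2)k}$ for large $n$. By Markov's inequality, this norm is at most $e^{-(A+1)k}$ with high probability. Both claims now follow from Proposition~\ref{prop:exact}, using Weyl's inequality and the Davis--Kahan bound (Theorem~\ref{thm:dk}).
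\end{proof}

\subsection{Matching Algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$(x_1,\dots,x_n)$, $(y_1,\dots,y_n)$, $\rho$}
\KwOut{A permutation $\hat\pi \in S_n$}
$T_X\gets n^{-1/2}\sum_i h(x_i)$, \quad $T_Y\gets n^{-1/2}\sum_j h(y_j)$\;
$M\gets\cM(T_Y,T_X)$\;
$\hat W\gets$ a top eigenvector of $\Gamma(M)$, as a $d\times d$ matrix of Frobenius norm $\sqrt d$\;
\For{$\varsigma\in\{-1,+1\}$}{
$\pi_\varsigma\gets$ a maximizer of $\varsigma\sum_i\langle \hat Wx_i,y_{\pi(i)}\rangle$ over $\pi\in S_n$\;
}
\Return{the $\pi_\varsigma$ with the larger objective value}\;
\caption{Lifted Moment Matching}\label{alg}
\end{algorithm}

Even moments determine the rotation only up to sign. Algorithm~\ref{alg} therefore tries both signs, and solves each assignment problem with the Hungarian algorithm~\citep{kuhn1955}.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$, and let $k=\lceil\log(\rho^{-1}\log n)\rceil$. Suppose $d/\log n\to\infty$ and $k\log d=o(\log n)$. Then Algorithm~\ref{alg} runs in time $O(n^3)+d^{O(k^7\rho^{-4})}$, and for every $\pi_*$ and $Q_*$:
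\begin{enumerate}[(a)]
\item if $\rho^2d\ge(2+\epsilon)\log n$, it achieves almost exact recovery;
\item if $\rho^2d\ge(4+\epsilon)\log n$, it achieves exact recovery.
\end{enumerate}
\end{theorem}

The base of the exponential is $d$ rather than $n$. Guessing a growing number of matched pairs would take superpolynomial time. Here the $n$ points are first compressed into two tensors, and a growing number of sites is affordable.

\begin{proof}[Proof sketch]
The complete argument is in Appendix~\ref{app}. Proposition~\ref{prop:rotation} bounds the error of $\hat W$ in Frobenius norm. This alone is not enough, since $\hat W$ depends on the points it is applied to. However, by Lemma~\ref{lem:lip}, deleting two pairs changes $\hat W$ by only $n^{-\Omega(1)}$. It follows that all $n^2$ scores $\langle\hat Wx_i,y_j\rangle$ are within $o(\rho d)$ of the scores under the true rotation. Above the thresholds, the true assignment wins by a margin of order $\rho d$ per misplaced point, so this perturbation is harmless.
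\end{proof}

\begin{corollary}\label{cor:poly}
Suppose $d/\log n\to\infty$. Algorithm~\ref{alg} achieves exact recovery in time $n^{O(1)}$ whenever
\[
\rho^2\ \ge\ \max\left\{\frac{(4+\epsilon)\log n}{d},\ \sqrt{\frac{(\log\log n)^7\log d}{\log n}}\right\}.
\]
The same holds for almost exact recovery with $2+\epsilon$ in place of $4+\epsilon$. In both cases, the second term can be dropped if $d\le(\log n)^{3/2}/(\log\log n)^4$.
\end{corollary}
\begin{proof}
The second term gives $\rho^{-4}\le\log n$, so $k\le2\log\log n$ and $k^7\rho^{-4}\log d=O(\log n)$. This yields both the running time and the hypothesis $k\log d=o(\log n)$. If $d\le(\log n)^{3/2}/(\log\log n)^4$, then
\[
\Big(\frac{2\log n}{d}\Big)^2\ge\frac{4(\log\log n)^8}{\log n}\ge\frac{(\log\log n)^7\log d}{\log n}. \qedhere
\]
\end{proof}

\section{Limits of Efficient Matching}\label{sec:lower}

\subsection{Matching and Detection}

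Let $\mathbb P$ be the law of $(X,Y)$ in \eqref{eq:model} when $(\pi_*,Q_*)$ is uniform on $S_n\times O(d)$. Let $\mathbb Q$ be the law of two independent standard Gaussian clouds. Above the statistical threshold, matching is at least as hard as distinguishing these laws.

\begin{proposition}\label{prop:reduce}
Suppose $\log n\ll d\ll\sqrt n$ and $\rho^2d\ge(2+\epsilon)\log n$. Any algorithm for almost exact recovery gives, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities tend to zero.
\end{proposition}
\begin{proof}
Given the output $\hat\pi$, compute
\[
Z=\Big\|\sum_i y_{\hat\pi(i)}x_i^T\Big\|_1=\max_{U\in O(d)}\sum_i\langle Ux_i,y_{\hat\pi(i)}\rangle .
\]
Under $\mathbb P$, taking $U=Q_*$ and using Lemma~\ref{lem:margin}(a) gives $Z\ge(1-o(1))\rho nd$ with high probability.

Under $\mathbb Q$, take a $1/n$-net of $O(d)$ in operator norm, of size at most $(3n)^{d^2}$. The maximum over the net is at least $(1-1/n)Z$. Apply \eqref{eq:bilinear} with correlation zero to every permutation and every net point, with $t=n\log n+d^2\log(3n)+n=(1+o(1))n\log n$. With high probability,
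\[
Z\le(1+o(1))n\sqrt{2d\log n}\le\big(\sqrt{2/(2+\epsilon)}+o(1)\big)\rho nd .
\]
So thresholding $Z$ separates the two laws.
\end{proof}

\subsection{Low-Degree Lower Bound}

\begin{theorem}\label{thm:lower}
For all $n$, $d$ and $\rho$, every polynomial $f(X,Y)$ of degree $D\le\rho^{-4}/6$ satisfies
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le7\rho^2\sqrt{\Var_{\mathbb Q}f}.
\]
\end{theorem}
\begin{proof}
The group $G=S_n\times O(d)$ acts orthogonally on $\R^{nd}$. It therefore acts on the span $\mathcal H_j$ of the Hermite polynomials of total degree $j$. Averaging over $G$ is the orthogonal projection $\Pi_j$ onto the invariants in $\mathcal H_j$. By Mehler's formula, for $u\in\mathcal H_j$ and $v\in\mathcal H_{j'}$,
\[
\E_{\mathbb P}\,u(X)v(Y)=\mathbf 1\{j=j'\}\,\rho^j\langle u,\Pi_jv\rangle .
\]
Choose an orthonormal basis of each $\mathcal H_j$ that diagonalizes $\Pi_j$, and expand $f$ in products of basis elements. Cauchy--Schwarz gives
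\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le\Var_{\mathbb Q}f\sum_{1\le j\le D/2}\rho^{2j}\rank\Pi_j .
\]

Taking leading terms identifies $\mathcal H_j$, equivariantly, with the homogeneous polynomials of degree $j$. The $O(d)$-invariant polynomials are generated by the inner products $\langle x_i,x_{i'}\rangle$~\citep{weyl1939}. So $\rank\Pi_j=0$ for odd $j$. For $j=2m$, the $G$-invariants are spanned by the $S_n$-averages of products of $m$ inner products. After relabeling, such a product uses only indices in $[2m]$, so it is described by a multiset of $m$ out of $m(2m+1)$ pairs. Hence
\[
\rank\Pi_{2m}\le\binom{2m^2+2m}{m}\le(4em)^m .
\]
For $m\le D/4$ we have $4em\rho^4\le e/6<1/2$. The sum is therefore at most $\sum_{m\ge1}4em\rho^4\,2^{1-m}=16e\rho^4\le49\rho^4$.
\end{proof}

The low-degree heuristic of \citet{hopkins2018} predicts that no polynomial-time test exists when such a bound holds at degree $(\log n)^{1+\eta}$ for some fixed $\eta>0$. The heuristic has counterexamples in other settings~\citep{holmgren2021}, and we use it only to interpret the theorem.

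Let $d$ be polylogarithmic and let $\rho$ be above the statistical threshold. If $\rho\ge(\log n)^{-1/4+\eta}$, then Corollary~\ref{cor:poly} gives a polynomial-time algorithm. If $\rho\le(\log n)^{-1/4-\eta}$, then Theorem~\ref{thm:lower} holds beyond degree $(\log n)^{1+\eta}$, and Proposition~\ref{prop:reduce} carries the predicted hardness over to matching. Recovery remains statistically possible there, by Theorem~\ref{thm:main}. The boundary $\rho^2=(\log n)^{-1/2}$ meets the statistical threshold $\rho^2\asymp\log n/d$ at $d\asymp(\log n)^{3/2}$.

\section{Conclusion and Future Work}

We have shown that Procrustes matching has no gap between statistics and computation for $\log n\ll d\le(\log n)^{3/2}/(\log\log n)^4$. In larger polylogarithmic dimensions, the logarithm of our running time and the degree in our lower bound are both governed by $\rho^{-4}$, up to powers of $\log\log n$.

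These results are asymptotic. We have not optimized the constants or the powers of $k$, and the lifted matrix is far too large for practical use.

For much larger $d$, our polynomial-time guarantee needs $\rho^4$ above roughly $\log d/\log n$, while the lower bound points only to $1/\log n$. Deciding whether the factor $\log d$ is necessary calls for a finer measure of complexity than degree. It would also be valuable to support the lower bound by a reduction from an established hard problem, such as tensor PCA.

\appendix
\clearpage

\section{Proofs of Theorems~\ref{thm:noise} and~\ref{thm:main}}\label{app}

We rely on three standard results.

\begin{theorem}[Theorem I in \citet{tropp2016}]\label{thm:tropp}
Let $Z=\sum_iS_i$ be a finite sum of independent centered $p\times q$ random matrices. Let $v=\max\{\|\E ZZ^T\|,\|\E Z^TZ\|\}$ and $c=4(1+2\lceil\log(p+q)\rceil)$. Then
\[
(\E\|Z\|^2)^{1/2}\le\sqrt{cv}+c\,\big(\E\max_i\|S_i\|^2\big)^{1/2}.
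\]
\end{theorem}

\begin{theorem}[Davis--Kahan, as in \citet{yu2015}]\label{thm:dk}
Let $H,H'$ be symmetric, with unit top eigenvectors $u,u'$ such that $\langle u,u'\rangle\ge0$. If the top two eigenvalues of $H$ differ by $g>0$, then $|u-u'|\le2^{3/2}\|H-H'\|/g$.
\end{theorem}

\begin{theorem}[\citet{laurent2000}]\label{thm:lm}
If $H$ is symmetric and $g$ is a standard Gaussian vector, then with probability at least $1-2e^{-t}$,
\[
|g^THg-\tr H|\le2\|H\|_F\sqrt t+2\|H\|t .
\]
\end{theorem}

The last result is often stated for $H\succeq0$. Its proof needs only the bound $\log\E e^{a(g_1^2-1)}\le a^2/(1-2|a|)$ for $|a|<1/2$, which holds for both signs of $a$.

We also record that, under \eqref{eq:assume},
\begin{equation}\label{eq:moments}
\E|h(x_1)|^q=n^{o(1)}\quad\text{for every fixed } q\ge2 .
\end{equation}
Indeed, $h(x_1)$ has $d^{2k}$ entries, each a polynomial of degree $2k$ with second moment at most $(2k)!\le d^{2k}$. By Gaussian hypercontractivity, each has $L^q$ norm at most $(q-1)^kd^k$, and $d^k=n^{o(1)}$.

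\subsection{The lifted matrix}

For a finite family $B=(B_\alpha)$ of matrices of equal size, let $\Row(B)$ place them side by side and let $\Col(B)$ stack them. Thus $\|\Row(B)\|^2=\|\sum_\alpha B_\alpha B_\alpha^T\|$ and $\|\Col(B)\|^2=\|\sum_\alpha B_\alpha^TB_\alpha\|$.

\begin{lemma}\label{lem:series}
Let $\xi=n^{-1/2}\sum_{i\in I}h(x_i)$ for a fixed $I\subseteq[n]$. Let $B_\alpha$ be fixed $p\times q$ matrices indexed by the entries of $\xi$. Then
\[
\E\Big\|\sum_\alpha\xi_\alpha B_\alpha\Big\|^2\le C\,(2k)!\,\log^2(p+q)\,\big(\|\Row(B)\|^2+\|\Col(B)\|^2\big).
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:tropp} with $S_i=n^{-1/2}\sum_\alpha h(x_i)_\alpha B_\alpha$. The covariance of $\xi$ is at most $(2k)!\,I$. Hence $\E ZZ^T\preceq(2k)!\sum_\alpha B_\alpha B_\alpha^T$, and similarly for $\E Z^TZ$. Also $\|S_i\|\le n^{-1/2}|h(x_i)|\,\|\Row(B)\|$. Finally, by \eqref{eq:moments},
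\[
n^{-1}\,\E\max_i|h(x_i)|^2\le n^{-1}\big(n\,\E|h(x_1)|^4\big)^{1/2}\le1 . \qedhere
\]
\end{proof}

Now consider a single block of $L$ sites. For $a\in[d]^2$, let $E_a$ be the corresponding $d\times d$ matrix unit, and let $E_a^{X,s}$ and $E_a^{Y,s}$ apply it to one leg of site $s$. Define
\[
G_{a,a'}=\sum_{s=1}^LE_a^{X,s}E_{a'}^{Y,s}.
\]
A \emph{flattening} of a doubly indexed family is a block matrix obtained by assigning each of its two indices either to block rows or to block columns. There are four flattenings.

\begin{lemma}\label{lem:flat}
Every flattening of $(G_{a,a'})$ has norm at most $d\sqrt L+L$.
\end{lemma}
\begin{proof}
Let $K^X_{ss'}=\sum_aE_a^{X,s}(E_a^{X,s'})^T=\sum_a(E_a^{X,s})^TE_a^{X,s'}$. This is $dI$ if $s=s'$, and otherwise it swaps the $X$-legs of sites $s$ and $s'$. Define $K^Y_{ss'}$ likewise. Operators on $X$-legs commute with operators on $Y$-legs, so
\[
\sum_{a,a'}G_{a,a'}G_{a,a'}^T=\sum_{a,a'}G_{a,a'}^TG_{a,a'}=\sum_{s,s'}K^X_{ss'}K^Y_{ss'} .
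\]
This has norm at most $Ld^2+L^2$, which handles the two flattenings with both indices on the same side.

Next let $a$ index block rows and $a'$ index block columns. The flattening is then the product $\mathbf A\mathbf B$ of the block matrices $\mathbf A=[E_a^{X,s}]_{a,s}$ and $\mathbf B=[E_{a'}^{Y,s}]_{s,a'}$. We have $\mathbf A^T\mathbf A=[K^X_{ss'}]$ and $\mathbf B\mathbf B^T=[K^Y_{ss'}]$. Lemma~\ref{lem:block} gives $\|\mathbf A\mathbf B\|\le d+L$. The last flattening follows by exchanging $X$ and $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The bilinear map $\cM$ extends linearly to tensors $S$ of order $4k$. It averages $L^k$ operators of norm at most $|S|$ and divides by $(\rho^2d)^k\ge1$. Hence
\begin{equation}\label{eq:crude}
\|\cM(S)\|\le|S|,\qquad\text{and in particular}\qquad\|\cM(T',T)\|\le|T'|\,|T| .
\end{equation}
Write $M=M_{=}+M_{\ne}$, where
\[
M_{=}=\frac1n\sum_i\cM(h(y_i),h(x_i)),\qquad M_{\ne}=\frac1n\sum_{i\ne j}\cM(h(y_j),h(x_i)).
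\]
The tensors $h(y_i)\otimes h(x_i)$ are i.i.d., and $\E M_{=}=M_0$. So \eqref{eq:crude} and \eqref{eq:moments} give
\[
\E\|M_{=}-M_0\|^2\le n^{-1}\,\E|h(y_1)|^2|h(x_1)|^2\le n^{-1+o(1)} .
\]

To decouple $M_{\ne}$, define for $I\subseteq[n]$
\[
\xi^I=n^{-1/2}\sum_{i\in I}h(x_i),\qquad\zeta^I=n^{-1/2}\sum_{j\notin I}h(y_j).
\]
Then $M_{\ne}$ is four times the average of $\cM(\zeta^I,\xi^I)$ over all subsets $I$. It suffices to bound this matrix for a fixed $I$, in which case $\xi=\xi^I$ and $\zeta=\zeta^I$ are independent.

Index the entries of a tensor by $\alpha=(a_1,\dots,a_k)$, where $a_b\in[d]^2$ holds positions $b$ and $k+b$. The sum over $\mathbf s\in[L]^k$ factors over the blocks, so
\[
(\rho^2dL)^k\,\cM(\zeta,\xi)=\sum_{\alpha,\alpha'}\xi_\alpha\zeta_{\alpha'}B_{\alpha,\alpha'},\qquad B_{\alpha,\alpha'}=\bigotimes_{b=1}^kG_{a_b,a'_b}.
\]
Condition on $\xi$, and apply Lemma~\ref{lem:series} to $\zeta$ with the family $(\sum_\alpha\xi_\alpha B_{\alpha,\alpha'})_{\alpha'}$. The $\Row$ and $\Col$ of this family are linear in $\xi$, so the lemma applies again to each of them. The four matrices that result are the flattenings of $(B_{\alpha,\alpha'})$. All dimensions involved are at most $Nd^{4k}\le N^3$.

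Up to the order of rows and columns, each flattening of $(B_{\alpha,\alpha'})$ is the $k$-th Kronecker power of a flattening of $(G_{a,a'})$. Lemma~\ref{lem:flat} therefore gives
\[
\E\|\cM(\zeta,\xi)\|\le C(\log N)^2\,(2k)!\left(\frac{d\sqrt L+L}{\rho^2dL}\right)^k .
\]
The theorem follows from $(2k)!\le(4k^2)^k$.
\end{proof}

\subsection{The assignment step}

Let $\hat W$ be signed as in Proposition~\ref{prop:rotation}. The algorithm tries both signs, so this choice is only notational.

\begin{lemma}\label{lem:scores}
Under \eqref{eq:assume}, with high probability, $\max_{i,j}|\langle(\hat W-I)x_i,y_j\rangle|=o(\rho d)$.
\end{lemma}
\begin{proof}
Fix $i$ and $j$, possibly equal. Define $M^{ij}$ and $\hat W^{ij}$ in the same way as $M$ and $\hat W$, but delete the summands with indices $i$ and $j$ from both $T_X$ and $T_Y$. Break any ties by a fixed rule. Then $\hat W^{ij}$ is independent of $(x_i,y_j)$.

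By \eqref{eq:moments} and Markov's inequality, with high probability $|T_X|$, $|T_Y|$ and all of the $|h(x_l)|$ and $|h(y_l)|$ are at most $n^{1/10}$. On this event \eqref{eq:crude} gives $\|M-M^{ij}\|\le Cn^{-3/10}$ for all $i,j$. Since $\beta=n^{o(1)}$, Lemma~\ref{lem:lip} gives $\|\Gamma(M)-\Gamma(M^{ij})\|\le n^{-1/4}$.

Now use Proposition~\ref{prop:rotation} with $A=2$, and Theorem~\ref{thm:dk}. With high probability, for all $i,j$,
\[
\|\hat W-\hat W^{ij}\|_F\le C\sqrt d\,n^{-1/4},\qquad\|\hat W^{ij}-I\|_F\le2e^{-2k}\sqrt d .
\]
The signs agree because $\tr\hat W=(1-o(1))d$ and $\tr\hat W^{ij}\ge0$.

Since $d\gg\log n$, with high probability all $|x_l|^2$ and $|y_l|^2$ are at most $2d$. Hence $|\langle(\hat W-\hat W^{ij})x_i,y_j\rangle|\le n^{-1/4+o(1)}$.

Conditionally on $\Delta=\hat W^{ij}-I$, the variable $\langle\Delta x_i,y_j\rangle$ is a Gaussian quadratic form with mean $\rho\,\mathbf 1\{i=j\}\tr\Delta$. By Theorem~\ref{thm:lm}, its absolute value is at most $(\sqrt d+C\log n)\|\Delta\|_F$, except with probability $2n^{-3}$. Take a union bound over $i,j$. As $e^{-k}\le\rho/\log n$, the resulting bound is at most $Cd\log n\cdot e^{-2k}=o(\rho d)$.
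\end{proof}

We next bound the margin under the true rotation. For an $n\times n$ matrix $B$, the sum $\sum_{i,j}B_{ij}\langle x_i,y_j\rangle$ is a quadratic form in $(X,Y)$. Its symmetric matrix has Frobenius norm $\sqrt{d/2}\,\|B\|_F$ and operator norm $\|B\|/2$. The covariance of $(X,Y)$ has norm $1+\rho$. So by Theorem~\ref{thm:lm}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_{i,j}B_{ij}\langle x_i,y_j\rangle-\rho d\tr B\Big|\le(1+\rho)\|B\|_F\sqrt{2dt}+2\|B\|t .
\end{equation}

Let $V(\pi)=\sum_i\langle x_i,y_{\pi(i)}\rangle$, and let $m(\pi)$ be the number of points moved by $\pi$.

\begin{lemma}\label{lem:margin}
Suppose $d/\log n\to\infty$ and $\rho^2d\ge\log n$. The following hold with high probability.
\begin{enumerate}[(a)]
\item Uniformly over $\pi \in S_n$,
\[
|V(\pi)-\rho d\,(n-m(\pi))|\le m(\pi)\sqrt{2d\log n}+o(\rho nd).
\]
\item If $\rho^2d\ge(4+\epsilon)\log n$, then $V(\mathrm{id})-V(\pi)\ge c\,\rho d\,m(\pi)$ for all $\pi$, where $c>0$ depends only on $\epsilon$.
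\end{enumerate}
\end{lemma}
\begin{proof}
The hypotheses imply that $\rho\sqrt{d\log n}$, $\sqrt d$ and $\log n$ are all $o(\rho d)$.

For (a), split $V(\pi)$ into its fixed and moved points, and write $m=m(\pi)$. There are at most $2^n$ possible sets of fixed points. By \eqref{eq:bilinear} with $t=n$, their contribution is always $\rho d(n-m)+O(n\sqrt d)$.

For each $m$, there are at most $n^m$ choices of the moved points and their images. The corresponding $B$ has trace zero, $\|B\|_F=\sqrt m$ and $\|B\|\le1$. By \eqref{eq:bilinear} with $t=m\log n+n$, their contribution is always at most
\[
(1+\rho)\sqrt{2dm(m\log n+n)}+2(m\log n+n)\le m\sqrt{2d\log n}+o(\rho nd)
\]
in absolute value. The total failure probability is at most $2(2^n+n+1)e^{-n}$.

For (b), both sides are additive over the cycles of $\pi$, so consider a single cycle of length $\ell\ge2$. Then $V(\mathrm{id})-V(\pi)$ corresponds to a matrix $B$ with $\tr B=\ell$, $\|B\|_F=\sqrt{2\ell}$ and $\|B\|\le2$. There are at most $n^\ell$ such cycles. Take $\eta=\epsilon/8$ and $t=(1+\eta)\ell\log n$. Except with probability $\sum_{\ell\ge2}2n^{-\eta\ell}=o(1)$, every cycle satisfies
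\begin{align*}
V(\mathrm{id})-V(\pi)&\ge\ell\Big(\rho d-2(1+\rho)\sqrt{(1+\eta)d\log n}-4(1+\eta)\log n\Big)\\
&\ge\ell\rho d\left(1-\sqrt{\frac{4+\epsilon/2}{4+\epsilon}}-o(1)\right). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Computing $T_X$ and $T_Y$ takes time $nd^{O(k)}=n^{1+o(1)}$. Since $L^k\le N$, forming $M$, diagonalizing it and computing $\hat W$ take time $N^{O(1)}=d^{O(k^7\rho^{-4})}$. The scores and the two assignment problems take time $O(n^3)$.

In both parts of the theorem, \eqref{eq:assume} holds. Let $\hat V(\pi)=\sum_i\langle\hat Wx_i,y_{\pi(i)}\rangle$ and $\theta=\sqrt{2/(2+\epsilon)}<1$, so that $\sqrt{2d\log n}\le\theta\rho d$. By Lemmas~\ref{lem:scores} and~\ref{lem:margin}(a), with high probability and uniformly in $\pi$,
\begin{align*}
\hat V(\mathrm{id})&\ge\rho nd-o(\rho nd),\\
-\hat V(\pi)&\le\theta\rho nd+o(\rho nd),\\
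\hat V(\pi)&\le\rho nd-(1-\theta)\rho d\,m(\pi)+o(\rho nd).
\end{align*}
The first two lines show that the algorithm returns a maximizer of $\hat V$, rather than of $-\hat V$. The first and third show that this maximizer has $m(\hat\pi)=o(n)$. This proves (a).

For (b), the difference $\hat V(\mathrm{id})-\hat V(\pi)$ involves only $2m(\pi)$ scores. By Lemmas~\ref{lem:scores} and~\ref{lem:margin}(b), it is at least $(c-o(1))\rho d\,m(\pi)$ for every $\pi$. So the identity is the unique maximizer of $\hat V$, and $\hat\pi=\pi_*$ with high probability.
\end{proof}

\end{document}
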